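# A SELF-ADAPTIVE CUTTING PLANE METHOD FOR VARIATIONAL INEQUALITIES WITH AN UNKNOWN LINEAR KERNEL

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider Lipschitz operators $F$ on $\mathbb R^n$ such that

$$\langle A(u-u^*),F(u)\rangle\geqslant 0,\qquad \forall u\in\mathbb R^n,$$

where neither the point $u^*$ nor the invertible matrix $A$ is known. We give a parameter-free method that finds a point with $\|F(u)\|\leqslant\varepsilon$. Its number of evaluations is polynomial in $n$ and in the logarithms of $1/\varepsilon$, the Lipschitz constant, $1+\|u^*\|$ and the condition number of $A$. A randomized version also has polynomial expected arithmetic cost. As $\varepsilon\to0$, the deterministic version uses $O(n^2\log(1/\varepsilon))$ evaluations. We prove that this order is optimal on this class, even among randomized methods. The upper bound extends to variational inequalities on compact convex sets under the corresponding condition. We also apply the method to strongly monotone general variational inequalities whose operator $T$ is monotone with respect to an unknown invertible matrix.

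*Mathematics subject classification (2020):* 90C33, 49J40, 68Q25.

*Keywords and phrases:* Variational inequalities, monotone pairs, Minty condition, self-adaptive rules, oracle complexity.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex. The problem $\mathrm{VI}(\Omega,F)$ asks for $u^*\in\Omega$ with

$$\langle u-u^*,F(u^*)\rangle\geqslant0,\qquad\forall u\in\Omega .$$

For $\Omega=\mathbb R^n$ this is the equation $F(u)=0$. If $F$ is only Lipschitz continuous, exponentially many evaluations may be needed [9, 15]. One therefore assumes monotonicity, or the weaker Minty condition $\langle u-u^*,F(u)\rangle\geqslant0$ on $\Omega$. Anagnostides, Farina, Sandholm and Zhang [2] showed that the Minty condition suffices for a running time polynomial in $n$ and $\log(1/\varepsilon)$.

Both conditions depend on how the equations are matched with the unknowns. They can be destroyed by changing the sign of one equation. A more flexible setting is the general variational inequality of Noor [14]: find $u^*$ with

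$$Q(u^*)\in\Omega,\qquad\langle w-Q(u^*),Tu^*\rangle\geqslant0,\qquad\forall w\in\Omega. \tag{1.1}$$

Its solutions are the zeros of

$$r(u,\beta)=\beta^{-1}\{Q(u)-P_\Omega[Q(u)-\beta Tu]\},\qquad\beta>0.$$

Bnouhachem, Noor, Khalfaoui and Sheng [3] studied the iteration $u^{k+1}=u^k-r(u^k,\beta_{k+1})$ with a self-adaptive parameter. They assume that $T$ is nonexpansive, $Q$ is $L$-Lipschitz, and, for some $\alpha>0$,

$$\langle Tx-Ty,Q(x)-Q(y)\rangle\geqslant\alpha\|x-y\|^2,\qquad\forall x,y\in\mathbb R^n. \tag{1.2}$$

For $\Omega=\{0\}$, problem (1.1) is the equation $Q(u)=0$. The operator $T$ then serves only as a *kernel* that certifies monotonicity, and the search direction does not involve it. So [3, Theorem 4.2] suggests that one can profit from a kernel without knowing it. That iteration does not achieve this. For $T=Q=-I$ it reads $u^{k+1}=(1+1/\beta_{k+1})u^k$ and diverges from every $u^0\ne0$. (Identity (3.2) of [3] requires $T=I$.)

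Recent methods for monotone pairs of operators [1, 10, 11] take the kernel as an input and use its inverse or a warped resolvent. Le, Mazgouri and Théra [10] point out that constructing a kernel is open in general. They construct one for matrices, and locally for smooth maps.

In this paper we show that a linear kernel need not be supplied. We assume that $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz and that, for some unknown invertible matrix $A$, point $u^*$ and number $\alpha\geqslant0$,

$$\langle A(u-u^*),F(u)\rangle\geqslant\alpha\|u-u^*\|^2,\qquad\forall u\in\mathbb R^n. \tag{1.3}$$

For $\alpha=0$ this class contains the following Lipschitz operators:

- $F(u)=BM(Cu)$, where $M$ is monotone and has a zero, and $B,C$ are unknown invertible matrices (take $A=B^{-\top}C$);
- the gradient of a function that has a critical point, is convex along an unknown subspace and is concave along an unknown complement;
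- every $F$ for which an unknown positive definite quadratic form in $u-u^*$ is nonincreasing along $\dot u=-F(u)$.

Theorem 4.1 gives a polynomial method under (1.3). Theorem 5.1 shows that its leading term $n^2\log(1/\varepsilon)$ is optimal. Theorem 4.2 treats compact feasible sets, where $A=I$ gives the Minty condition of [2]. Theorem 4.3 solves (1.1) under the assumptions of [3], provided that $T$ has an unknown linear kernel, either globally or, in a strong form, on small balls.

Throughout, $n\geqslant2$, $L\geqslant1$ and $0<\varepsilon\leqslant1/2$. We normalize $\|A\|=1$ and write $\kappa=\|A^{-1}\|$ and $R=1+\|u^*\|$. Arithmetic is exact, and constants in $O(\cdot)$ are absolute. Taking $u=u^*-tA^{-1}F(u^*)$ in (1.3) and letting $t\downarrow0$ shows that $F(u^*)=0$. Hence $\alpha\leqslant L$.

## 2. Preliminaries

We need two facts about convex bodies and one inequality for the residual.

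**LEMMA 2.1.** *Let $K\subset\mathbb R^d$, $d\geqslant2$, be a convex body with centroid $c$, and let $w\in K$. Let $H$ be a closed half-space whose boundary contains $c+(w-c)/(2d)$.*

*(i) We have $\operatorname{vol}(K\cap H)\leqslant(1-\frac1{2e})\operatorname{vol}K$.*

*(ii) If $K$ is an ellipsoid, then $K\cap H$ lies in an ellipsoid of volume at most $e^{-c_0/d}\operatorname{vol}K$, computable in $O(d^2)$ operations. Here $c_0>0$ is absolute.*

*Proof.* The given point is the centroid of $(1-\frac1{2d})K+\frac1{2d}w$. This body lies in $K$ and has at least half its volume. By Grünbaum's theorem [7], a half-space containing the centroid of a convex body contains at least $1/e$ of its volume. Applying this to the half-space opposite to $H$ proves (i). Part (ii) is the shallow cut step of the ellipsoid method [6, Section 3.3]. □

**LEMMA 2.2.** [4] *Let $K\subset\mathbb R^d$ be a convex body, and let $E\subset K$ be measurable with $\operatorname{vol}E=\lambda\operatorname{vol}K>0$. Every real polynomial $p$ of degree at most $n$ satisfies*

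$$\sup_K|p|\leqslant(4d/\lambda)^n\sup_E|p|.$$

The next lemma is a form of the basic inequality of He [8].

**LEMMA 2.3.** *Let $Q$ be $L$-Lipschitz, let (1.2) hold, and let $u^*$ solve (1.1). If $\beta\geqslant L^2/\alpha$, then for every $u$,*

$$\langle Tu-Tu^*,r(u,\beta)\rangle\geqslant\frac12\|r(u,\beta)\|^2+\frac{\alpha}{2\beta}\|u-u^*\|^2 .$$

*Proof.* Put $r=r(u,\beta)$, $a=Tu-Tu^*$, $b=Q(u)-Q(u^*)$ and $p=Q(u)-\beta r\in\Omega$. The projection property gives $\langle r-Tu,p-Q(u^*)\rangle\geqslant0$, and (1.1) gives $\langle Tu^*,p-Q(u^*)\rangle\geqslant0$. Their sum is $\langle r-a,b-\beta r\rangle\geqslant0$. Therefore

$$\beta\langle a,r\rangle\geqslant\beta\|r\|^2+\langle a,b\rangle-\langle r,b\rangle\geqslant\frac\beta2\|r\|^2+\Big(\alpha-\frac{L^2}{2\beta}\Big)\|u-u^*\|^2. \qquad\square$$

## 3. Self-adaptive Method

The method searches for the kernel and the solution together. Let $\mathcal V$ be the space of affine maps $v(u)=Vu+b$ of $\mathbb R^n$, with norm $\|v\|^2=\|V\|_F^2+\|b\|^2$. Its dimension is $d=n(n+1)$, and $\|v(u)\|\leqslant\|v\|(1+\|u\|)$. The unknown map

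$$v^*(u)=\frac{A(u-u^*)}{2\sqrt n\,R}$$

has norm at most $1/2$.

There are two versions of the method. Rule (C) uses centroids and keeps the number of evaluations small. Rule (E) uses ellipsoids and keeps the arithmetic polynomial.

**ALGORITHM 3.1.**

**Step 0.** Let $K_0$ be the unit ball of $\mathcal V$. Set $\beta:=1$ and $k:=0$.

**Step 1.** Let $c_k$ be the centroid of $K_k$. Choose $w_k\in K_k$, put

$$v_k:=c_k+\frac{w_k-c_k}{2d},$$

and let $V_k$ be the linear part of $v_k$. Under rule (C), $w_k$ maximizes $|\det V_k|$. Under rule (E), $w_k$ is uniformly random.

If $\|v_k\|>1$, put $H_k:=\{v:\langle v-v_k,v_k\rangle\leqslant0\}$ and go to Step 4.

**Step 2.** Solve $v_k(u^k)=0$. If $\|F(u^k)\|\leqslant\varepsilon$, stop.

**Step 3.** Put

$$y^k:=u^k-\frac{\|F(u^k)\|}{\beta}\,\frac{V_k^{-1}F(u^k)}{\|V_k^{-1}F(u^k)\|}.$$

While $\|F(y^k)-F(u^k)\|>\frac12\|F(u^k)\|$, double $\beta$ and recompute $y^k$. Then put $g^k:=F(y^k)/\|F(y^k)\|$ and

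$$H_k:=\{v\in\mathcal V:\langle v(y^k),g^k\rangle\geqslant\langle v_k(y^k),g^k\rangle\}. \tag{3.1}$$

**Step 4.** Under rule (C), put $K_{k+1}:=K_k\cap H_k$. Under rule (E), let $K_{k+1}$ be the ellipsoid of Lemma 2.1(ii). Set $k:=k+1$ and go to Step 1.

**REMARK 3.1.** The use of an extragradient step to obtain a strict cut is taken from [2]. Cutting planes in a space of affine maps were used in [5, 16] to compute correlated equilibria and solutions in expectation. Our aim is a single point, and the new difficulty is that invertibility is not a convex condition. Nearly singular candidates give very weak cuts. Step 1 is designed to control this.

Let $\sigma_k$ be the least singular value of $V_k$. When $\|v_k\|\leqslant1$, we have $|\det V_k|\leqslant\sigma_k\leqslant1$.

**LEMMA 3.1.** *Suppose that $V_k$ is invertible and Step 3 is reached. This step ends with $\beta<4L$ and $\|F(y^k)\|\geqslant\varepsilon/2$. Moreover,*

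$$\langle v_k(y^k),g^k\rangle\leqslant-\frac{\sigma_k\varepsilon}{12L},\qquad 1+\|y^k\|\leqslant\frac{3LR}{\sigma_k}. \tag{3.2}$$

*In particular, $v^*\in H_k$.*

*Proof.* No doubling occurs once $\beta\geqslant2L$, so $\beta<4L$. At the end of the step,

$$\tfrac12\|F(u^k)\|\leqslant\|F(y^k)\|\leqslant\tfrac32\|F(u^k)\|,\qquad \langle F(u^k),F(y^k)\rangle\geqslant\tfrac12\|F(u^k)\|^2 .$$

Hence $\langle F(u^k),g^k\rangle\geqslant\varepsilon/3$. By construction, $v_k(y^k)=-tF(u^k)$ with $t\geqslant\sigma_k/\beta$. This gives the first inequality in (3.2).

The second follows from $\|u^k\|\leqslant1/\sigma_k$ and

$$\|y^k-u^k\|\leqslant\|F(u^k)\|\leqslant L(\|u^k\|+\|u^*\|).$$

Finally, (1.3) gives $\langle v^*(y^k),g^k\rangle\geqslant0$. □

**LEMMA 3.2.** *Suppose that $v^*\in K_k$, and put $\sigma_*=(16d\sqrt n\,\kappa R)^{-n}$. Under rule (C), $|\det V_k|\geqslant\sigma_*$. Under rule (E), conditionally on the past,*

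$$\Pr\{|\det V_k|<(\lambda/4d)^n\sigma_*\}\leqslant\lambda,\qquad 0<\lambda<1.$$

*Proof.* The linear part of $v^*$ has determinant at least $(2\sqrt n\,\kappa R)^{-n}$ in absolute value. As $w_k$ runs through the segment $[c_k,v^*]$, the candidate $v_k$ runs through a fraction $1/(2d)$ of that segment. The determinant is a polynomial of degree at most $n$. Lemma 2.2 in dimension one shows that some candidate has $|\det V_k|\geqslant\sigma_*$. If $c_k=v^*$, this is immediate.

Now regard $\det V_k$ as a polynomial in $w_k\in K_k$. If the set in the second assertion had relative volume greater than $\lambda$, Lemma 2.2 would give $\max|\det V_k|<\sigma_*$, a contradiction. □

A cut made in Step 1 keeps the whole unit ball. By induction, the two lemmas show that $v^*\in K_k$ and that $V_k$ is invertible at every iteration, almost surely under rule (E). So the algorithm is well defined.

## 4. Convergence Analysis

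We begin with equations.

**THEOREM 4.1.** *Let $F$ be $L$-Lipschitz and satisfy (1.3). Under rule (C), Algorithm 3.1 stops after $O(\mathcal N)$ evaluations of $F$, where*

$$\mathcal N=n^2\log\frac L\varepsilon+n^3\log(n\kappa R). \tag{4.1}$$

*If $\alpha>0$, one may also take*

$$\mathcal N=n^2\log\frac{nRL}{\alpha}+n\log\frac L\varepsilon. \tag{4.2}$$

*In both cases, rule (E) needs $O(n^2\mathcal N)$ evaluations and $O(n^6\mathcal N)$ arithmetic operations in expectation.*

*Proof.* Each iteration uses at most two evaluations, apart from at most $\log_2(4L)$ doublings in the whole run. Under rule (E), an iteration costs $O(d^2)$ operations.

Suppose that $N$ iterations are completed, and that a set $D\subset K_0$ lies in all their half-spaces. Put $\Gamma=\log(\operatorname{vol}K_0/\operatorname{vol}D)$. Lemma 2.1 gives

$$N=O(\Gamma)\ \text{ under (C)},\qquad N=O(d\,\Gamma)\ \text{ under (E)}. \tag{4.3}$$

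Let $\sigma\leqslant1$ be a lower bound for $\sigma_k$ over those iterations that reach Step 3. Let $D$ be the ball about $v^*$ of radius $\rho=\sigma^2\varepsilon/(36L^2R)$. For $v\in D$, (3.2) gives

$$\langle v(y^k),g^k\rangle\geqslant-\rho(1+\|y^k\|)\geqslant-\frac{\sigma\varepsilon}{12L}\geqslant\langle v_k(y^k),g^k\rangle .$$

Thus $D\subset H_k$, and $\Gamma=d\log(1/\rho)$. Under rule (C) we can take $\sigma=\sigma_*$, which proves (4.1).

Under rule (E), apply Lemma 3.2 with $\lambda=\delta/(2(k+1)^2)$ for every $k$. With probability at least $1-\delta$, we can take $\sigma=(\delta/(8dN^2))^n\sigma_*$ for all $N$ simultaneously. Then (4.3) gives

$$N=O\big(n^2\mathcal N+n^5\log(N/\delta)\big).$$

Since $\mathcal N\geqslant n^3\log n$, it follows that $N=O(n^2\mathcal N+n^5\log(1/\delta))$. Integrating this tail bound gives the expectation.

Now let $\alpha>0$ and put $\mu=\alpha/(4\sqrt n\,RL)\leqslant1/4$. From (1.3) and $\varepsilon/2\leqslant\|F(y^k)\|\leqslant L\|y^k-u^*\|$, we obtain

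$$\langle v^*(y^k),g^k\rangle\geqslant2\mu\|y^k-u^*\|,\qquad\|y^k-u^*\|\geqslant\frac{\varepsilon}{2L}.$$

Let $D$ consist of the maps

$$u\mapsto v^*(u)+E(u-u^*)+h,\qquad\|E\|_F\leqslant\frac\mu R,\quad\|h\|\leqslant\frac{\mu\varepsilon}{2L}.$$

Every $v\in D$ lies in $K_0$ and satisfies $\langle v(y^k),g^k\rangle\geqslant0$. Hence $D\subset H_k$. The parametrization by $(E,h)$ preserves volume, and $K_0$ lies in the product of the two unit balls. So

$$\Gamma\leqslant n^2\log\frac R\mu+n\log\frac{2L}{\mu\varepsilon},$$

and (4.3) proves (4.2) for both rules. □

We next add constraints. Let $N_\Omega$ denote the normal cone. The analogue of (1.3) with $\alpha=0$ is

$$\langle A(u-u^*),F(u)+\nu\rangle\geqslant0,\qquad\forall u\in\Omega,\ \nu\in N_\Omega(u). \tag{4.4}$$

For $A=I$ this is the Minty condition. On a product of sets, it includes the Minty condition with unknown positive weights on the factors.

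**THEOREM 4.2.** *Let $\Omega$ be a compact convex subset of the unit ball. Let $F:\Omega\to\mathbb R^n$ be nonexpansive, with $\|F\|\leqslant1$. Suppose that (4.4) holds for some unknown $u^*\in\Omega$ and invertible $A$. Then a point $x\in\Omega$ with*

$$\max_{z\in\Omega}\langle x-z,F(x)\rangle\leqslant\varepsilon$$

*can be found with $O(\mathcal N)$ evaluations, where $\mathcal N=n^2\log(1/\varepsilon)+n^3\log(n\kappa)$. A randomized version needs $O(n^2\mathcal N)$ iterations in expectation. Each uses at most two evaluations, $O(n^4)$ arithmetic operations and $O(1)$ minimizations of linear or convex quadratic functions over $\Omega$.*

*Proof.* We replace Steps 2 and 3. Put $\lambda=\sigma_k\varepsilon/40$ and $\gamma=\lambda\varepsilon/4$. We shall either stop, or find $y^k\in\Omega$ and $g^k$ with

$$\|g^k\|\leqslant1,\qquad\langle v^*(y^k),g^k\rangle\geqslant0,\qquad\langle v_k(y^k),g^k\rangle\leqslant-\gamma. \tag{4.5}$$

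Since $N_\Omega(u)$ is a cone, (4.4) gives the middle inequality both for $g^k=F(y^k)$ and for $g^k\in N_\Omega(y^k)$.

We use the following test, in the spirit of the semi-separation of [5]. Given $\tau\geqslant0$ and $z\in\Omega$, minimize $\|v_k(y)+\tau(y-z)\|$ over $y\in\Omega$. Let $q$ be the vector $v_k(y)+\tau(y-z)$ at the minimizer. If $\|q\|>\gamma$, put $g^k=-q/\|q\|$, and let $y^k$ maximize $\langle g^k,\cdot\rangle$ on $\Omega$. Then $g^k\in N_\Omega(y^k)$, and the minimality of $q$ gives

$$\langle v_k(y^k),g^k\rangle\leqslant\langle v_k(y^k)+\tau(y^k-z),g^k\rangle\leqslant-\|q\|.$$

So (4.5) holds in this case.

First run the test with $\tau=0$. If it gives no cut, we obtain $x\in\Omega$ with $\|v_k(x)\|\leqslant\gamma$. Let $z$ minimize $\langle F(x),\cdot\rangle$ on $\Omega$, and stop if $\langle x-z,F(x)\rangle\leqslant\varepsilon$.

Otherwise run the test with this $z$ and $\tau=\lambda$. If it again gives no cut, we obtain $y\in\Omega$ with $\|v_k(y)+\lambda(y-z)\|\leqslant\gamma$. Then

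$$\|y-x\|\leqslant\frac{2\gamma+2\lambda}{\sigma_k}\leqslant\frac{3\varepsilon}{40},\qquad\langle z-y,F(y)\rangle\leqslant-\varepsilon+3\|y-x\|\leqslant-\frac\varepsilon2 .$$

Hence $\langle v_k(y),F(y)\rangle\leqslant\gamma-\lambda\varepsilon/2=-\gamma$. Thus (4.5) holds for $y^k=y$ and $g^k=F(y)$.

By (4.5), the half-space (3.1) contains the ball about $v^*$ of radius $\gamma/2=\sigma_k\varepsilon^2/320$. Lemma 3.2 and (4.3) now finish the proof as in Theorem 4.1, with $R\leqslant2$. □

We now return to problem (1.1).

**THEOREM 4.3.** *Let $T$ be nonexpansive, let $Q$ be $L$-Lipschitz, let (1.2) hold, and let $u^*$ solve (1.1). Suppose that numbers $R\geqslant1+\|u^*\|$ and $\beta\geqslant L^2/\alpha$ are given. In each of the following cases, one can find $u$ with $\|r(u,\beta)\|\leqslant\varepsilon$, and hence $\|u-u^*\|\leqslant2\beta\varepsilon/\alpha$, using $O(n\log(R/\varepsilon))$ projections and evaluations of $Q$.*

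*(a) For some unknown invertible $A$, $\langle A(x-y),Tx-Ty\rangle\geqslant0$ for all $x,y$. Then $O(n^4\log^2\Lambda)$ evaluations of $T$ suffice, where $\Lambda=n\kappa RL/(\alpha\varepsilon)$.*

*(b) For some $s,\gamma\in(0,1]$, every ball of radius $s$ has an unknown matrix $A$, with $\|A\|\leqslant1$, such that $\langle A(x-y),Tx-Ty\rangle\geqslant\gamma\|x-y\|^2$ on that ball. If $s$ and $h=\alpha\gamma s/(8L)$ are known, then $O\big(n^3Rh^{-1}\log^2(nR/(h\varepsilon))\big)$ evaluations of $T$ suffice.*

*Proof.* By (1.2), $\|Tx-Ty\|\geqslant(\alpha/L)\|x-y\|$. So $T$ is injective with closed range, and it is onto by invariance of domain.

We locate $Tu^*$ by the center of gravity method, starting from the ball of radius $R$ about $T0$. At the centroid $z^j$, find $u^j$ with $\|Tu^j-z^j\|\leqslant\varepsilon/4$, and compute $r^j=r(u^j,\beta)$. If $\|r^j\|>\varepsilon$, Lemma 2.3 gives

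$$\langle z^j-Tu^*,r^j\rangle\geqslant\tfrac12\|r^j\|^2-\tfrac\varepsilon4\|r^j\|\geqslant\tfrac\varepsilon4\|r^j\|.$$

The cut $\langle z-z^j,r^j\rangle\leqslant0$ therefore keeps the ball of radius $\varepsilon/4$ about $Tu^*$. By Lemma 2.1(i), there are $O(n\log(R/\varepsilon))$ cuts. The distance estimate also follows from Lemma 2.3. It remains to find the points $u^j$.

In case (a), the operator $F=T-z^j$ satisfies (1.3) with modulus zero, and its zero has norm at most $RL/\alpha$. The assertion follows from (4.1).

In case (b), divide $[T0,z^j]$ into $O(R/h)$ pieces of length at most $h/2$. We solve $Tu=z$ at the successive division points, with accuracy $\min\{h/2,\varepsilon/4\}$. At each one we know $x_0$ with $\|F(x_0)\|\leqslant h\leqslant\gamma s/8$, where $F=T-z$. The zero $x^*$ of $F$ satisfies $\|x^*-x_0\|\leqslant\gamma s/8$.

Let $\widetilde F=F$ on the ball of radius $s$ about $x_0$, and put

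$$\widetilde F(x_0+te)=F(x_0)+\frac ts\big(F(x_0+se)-F(x_0)\big),\qquad t\geqslant s,\quad\|e\|=1 .$$

This map is $3$-Lipschitz. At $x=x_0+te$ with $t\geqslant s$, we have $h<\|\widetilde F(x)\|\leqslant2t$ and

$$\langle A(x-x^*),\widetilde F(x)\rangle\geqslant\gamma t^2-\frac{\gamma st}8-\frac{\gamma st}4\geqslant\frac\gamma8\|x-x^*\|^2 .$$

So $\widetilde F$ satisfies (1.3) with modulus $\gamma/8$. Apply (4.2) with the origin at $x_0$. The output lies in the ball, where $\widetilde F=F$. Summing the costs proves (b). □

Under the other assumptions of Theorem 4.3, case (b) includes every $T$ with a uniformly continuous Jacobian. One takes for $A$ the Jacobian at the center of the ball.

## 5. Lower Bound

If $A$ is known and $\alpha>0$, the center of gravity method [13] needs $O(n\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$. We show that the order $n^2\log(1/\varepsilon)$ in (4.1) cannot be improved when $A$ is unknown. A method may use arbitrary measurable computations and may query arbitrary points.

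**THEOREM 5.1.** *There are absolute constants $c_1>0$ and $n_0$ with the following property. Let $n\geqslant n_0$ and $0<\varepsilon\leqslant n^{-70}$. Consider any randomized method that makes at most $c_1n^2\log(1/\varepsilon)$ evaluations. Then there is a nonexpansive $F$, satisfying (1.3) with $\alpha=\varepsilon$, $\kappa\leqslant9$ and $\|u^*\|\leqslant3$, on which the method finds a point with $\|F(u)\|\leqslant\varepsilon$ with probability at most $1/10$.*

On these instances, (4.2) gives the matching bound $O(n^2\log(1/\varepsilon))$.

The proof forces the method to find many independent vectors near the null space of a random matrix, while it receives only a few bits per query. A related device is the orthogonal vector game of [12].

*Proof.* We may assume $n=2m$, since an extra coordinate with $F_n(u)=u_n$ handles odd $n$. We count the output as a query, and let $N$ be the number of queries. Put $\eta=\varepsilon^{1/7}\leqslant n^{-10}$ and $[t]=\min\{1,\max\{0,t\}\}$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $\eta$.

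*The kernel.* Let $B$ be an $m\times m$ matrix with independent centered Gaussian entries of variance $m^{-2}$. Let $U$ be an independent uniformly random orthogonal matrix, and fix a unit vector $e\in\mathbb R^m$. For $p=(p',p'',p_0)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, put

$$Gp=(p'-Bp'',\;Up''-p_0e).$$

Write $G(u,1)=A_0(u-u^*)$. With probability $1-o(1)$ we have $\|B\|\leqslant\|B\|_F\leqslant2$. In that case

$$\|A_0\|\leqslant3,\qquad\|A_0^{-1}\|\leqslant3,\qquad\|u^*\|\leqslant3,\qquad\|G\|\leqslant4.$$

*The labels.* Take $n+2$ cubic grids of side $\eta^2$ in $\mathbb R^{n+1}$, the $j$-th shifted by $j\eta^2/(n+2)$ in every coordinate. We name a cell by its center $c$. Call it *light* if $\|c'-Bc''\|\leqslant\eta$, and *heavy* otherwise. Put $z_c=Gc$ for a light cell and $z_c=(c'-Bc'',0)$ for a heavy cell.

Independently for each cell, draw uniform unit vectors $f=(f',f'')\in\mathbb R^n$ until

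$$\langle f,z_c\rangle\geqslant\frac{\|z_c\|}{10\sqrt n}. \tag{5.1}$$

A coordinate of $f$ has density at most $\sqrt n$, so each trial succeeds with probability at least $2/5$. The label $\ell_c$ is the successful vector $f$ for a light cell, and $(f',0)$ for a heavy cell.

Suppose that $p$ lies in the cell $c$ and $\|Gp\|\geqslant\eta/4$. Then $\|z_c\|\geqslant\eta/5$, and

$$\langle Gp,\ell_c\rangle\geqslant\frac{\eta}{50\sqrt n}-2\eta^2\sqrt{n+1}\geqslant\eta^2. \tag{5.2}$$

*The operator.* Let $D_c(p)$ be the distance from $p$ to the complement of the cell $c$, divided by $\eta^2$. Choose independent thresholds $\theta_c$, uniform on $[0,1/(4n+8)]$, and put

$$\phi_c(p)=\big[(D_c(p)-\theta_c)/\eta\big].$$

Write $\phi_j$ and $\ell_j$ for the weight and label of the cell of grid $j$ that contains $p$. Each coordinate of $p$ is at distance less than $\eta^2/(2n+4)$ from the walls of at most one grid. There are more grids than coordinates, so $\phi_j=1$ for some $j$. Therefore

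$$\Psi(p)=\sum_j\phi_j\prod_{i<j}(1-\phi_i)\,\ell_j$$

is a convex combination of labels of cells containing $p$. The functions $\phi_j$ and $\phi_j\ell_j$ are $\eta^{-3}$-Lipschitz. Evaluating the sum recursively shows that $\Psi$ is $O(n\eta^{-3})$-Lipschitz.

With $\chi=[4\|Gp\|/\eta-1]$, define

$$\Phi(p)=\chi\Psi(p)+(1-\chi)Gp,\qquad F(u)=\eta^4\|(u,1)\|\,\Phi(p),\qquad p=\frac{(u,1)}{\|(u,1)\|}.$$

Since $\|\Phi\|\leqslant1$, the Lipschitz constant of $F$ is $O(n\eta)\leqslant1$. By (5.2), $\langle Gp,\Phi(p)\rangle\geqslant\eta^2\|Gp\|^2/16$ on the unit sphere. Hence

$$\langle A_0(u-u^*),F(u)\rangle\geqslant\frac{\eta^6}{144}\|u-u^*\|^2 .$$

This gives (1.3) with $A=A_0/\|A_0\|$ and $\alpha=\varepsilon$.

If $\|Gp\|\geqslant\eta/2$, then $\Phi(p)=\Psi(p)$ and $\|F(u)\|\geqslant\eta^6/4>\varepsilon$. We may therefore answer all queries using $\Psi$ in place of $\Phi$, and bound the probability of a query with $\|Gp\|<\eta/2$. Every cell containing such a query is light and has $\|z_c\|\leqslant\eta$.

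*One label per query.* Say that a cell is *opened* by the first query at which its label has a positive coefficient in $\Psi$. If a query opens two cells, the one in the earlier grid has $0<\phi_c<1$.

Fix a cell $c$, and consider the run with $\phi_c$ replaced by zero. This run is independent of $\theta_c$, and its queries agree with the actual ones up to and including the opening of $c$. Each of its queries in $c$ satisfies $0<D_c-\theta_c<\eta$ with probability at most $(4n+8)\eta$. Moreover, it visits $c$ if and only if the actual run does. So $c$ is opened with $\phi_c<1$ with probability at most

$$(4n+8)\eta N\Pr\{c\text{ is visited}\}.$$

At most $(n+2)N$ cells are visited. Thus, except with probability $O(n^2N^2\eta)=o(1)$, at most $N$ cells are opened.

It now suffices to study a player who knows the thresholds and opens at most $N$ cells meeting the unit sphere. For each cell, the player learns its type and its trials (5.1). The player wins by opening a light cell with $\|z_c\|\leqslant\eta$. We may draw all trial vectors, in order, from a single independent sequence.

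*A modified game.* Maintain a subspace $W\subset\mathbb R^m$, initially zero. When a light cell with $\operatorname{dist}(c'',W)>\sqrt\eta$ is opened, replace $W$ by $W+\mathbb Rc''$. After this update, run the trials of each light cell with

$$\tilde z_c=(0,\;UP_Wc''-c_0e)$$

in place of $z_c$. Note that $\|z_c-\tilde z_c\|\leqslant2\sqrt\eta$. Abort the game if it needs more than $250N$ trials, or if $\dim W$ reaches $k=\lfloor m/400\rfloor$. We bound four events.

(i) *The trials run out.* Their expected number is at most $5N/2$. So this event has probability at most $0.01$.

(ii) *The dimension reaches $k$.* Fix all randomness except $B$. The run is determined by at most $251N$ bits, namely the types and the outcomes of the trials. Fix a bit string that leads to $k$ enlargements of $W$. It determines the corresponding cells $c_1,\dots,c_k$.

Conditionally on $Bc_1'',\dots,Bc_{i-1}''$, the coordinates of $Bc_i''$ are independent Gaussians of standard deviation at least $\sqrt\eta/m$. Thus $c_i$ is light with conditional probability at most $(m\sqrt\eta)^m$. A union bound over the strings bounds the probability of (ii) by

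$$2^{251N}(m\sqrt\eta)^{mk}\leqslant2^{251N}\eta^{2mk/5}.$$

This is $o(1)$ if the constant in the theorem is small enough.

(iii) *At some time, $\|P_{UW}e\|>1/2$.* The modified game uses $U$ only through the images of at most $k$ adaptively chosen orthonormal vectors. Given the past, each new image is uniform on the unit sphere orthogonal to the earlier ones. Completing them to $k$ vectors gives a uniformly random frame. Hence the final subspace satisfies $\mathbb E\|P_{UW}e\|^2\leqslant k/m$, and (iii) has probability at most $0.01$.

Suppose that $\|B\|\leqslant2$ and that none of these events has yet occurred. An opened light cell has $\|c\|=1+o(1)$ and $\|c'\|\leqslant2\|c''\|+\eta$. With $a=\|P_Wc''\|$, this gives $a^2+c_0^2\geqslant1/5-o(1)$. Therefore

$$\|\tilde z_c\|^2\geqslant a^2+c_0^2-a|c_0|\geqslant\tfrac1{10}-o(1). \tag{5.3}$$

In particular, $\|z_c\|>\eta$, so this cell does not win.

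(iv) *Under these conditions, a trial has different outcomes for $z_c$ and $\tilde z_c$.* By (5.3), the corresponding unit vectors differ by $O(\sqrt\eta)$. The density bound for $f$ gives probability $O(\sqrt{n\eta})$ for each trial. The total is $O(N\sqrt{n\eta})=o(1)$.

If $\|B\|\leqslant2$ and none of (i)–(iv) occurs, the two games coincide and the player does not win. The method thus succeeds with probability at most $0.02+o(1)$. Averaging over the instances with $\|B\|\leqslant2$ gives the required operator. □

## 6. Remarks

When $\alpha=0$, the kernel cannot be allowed to be an arbitrary well-conditioned nonlinear map. Let $U$ be a uniformly random orthogonal matrix with first row $a$, and put

$$Tu=Uu-\tfrac12\|u\|e_1,\qquad F(u)=-[1-(Tu)_1]\,e_1 .$$

The map $T$ is bi-Lipschitz with constants $1/2$ and $3/2$. We have $\langle Tx-Ty,F(x)-F(y)\rangle\geqslant0$ and $F(2a)=0$. However, $F(u)=-e_1$ unless $\langle a,u\rangle>\|u\|/2$. For a fixed $u$, this has probability at most $e^{-n/8}$. So exponentially many evaluations of $F$ are needed to reduce its norm at all with constant probability.

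Some questions are not settled here. We do not know whether the term $n^3\log(n\kappa R)$ in (4.1) is necessary. The operators of Theorem 5.1 satisfy the one-point condition (1.3), and we do not claim the same lower bound for operators that are monotone with respect to $A$ at all pairs of points. Theorem 4.3 does not cover every Lipschitz $T$ allowed in [3].

Finally, for $\alpha=0$, Theorem 4.1 guarantees a small residual but not closeness to $u^*$. Rule (C) bounds evaluations only, and the arithmetic bound for rule (E) refers to the real-number model. We have not tested either version numerically.
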